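# The Intrinsic Complexity of the Cofinite Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

The weak reduction of Jain and Sharma is used to compare classes of languages that cannot be identified from positive data. It is shown that every indexed family of recursive languages is reducible to the class of cofinite languages. Hence the cofinite, regular, context-free and context-sensitive languages all have the same intrinsic complexity. The recursive languages are strictly harder, and the r.e. Turing degrees embed above them.

The reduction to the cofinite languages obtains information from the running time of the grammar it is given, and access to the grammar is shown to be necessary. When a reduction may only observe an enumeration of the language, the degree of the cofinite languages splits into a transfinite hierarchy. For effectively ranked families closed under finite variants, this hierarchy is determined completely.

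## 1 Introduction

This paper asks whether some unsolvable learning problems are harder than others. Following Freivalds, Kinber and Smith [5], Jain and Sharma [11] compare learning problems by reductions. A class $\mathcal L$ is *weakly reducible* to $\mathcal L'$ if an operator $\Theta$ turns texts for members of $\mathcal L$ into texts for members of $\mathcal L'$, and an operator $\Psi$ turns successful sequences of conjectures about the new text into successful sequences about the old one.

Nothing in this definition requires the classes to be identifiable. One unidentifiable class figures in the theorems of [11], namely the class $COFIN$ of cofinite languages. It is shown there that every identifiable class is weakly reducible to $COFIN$. How hard, then, is $COFIN$?

Natural classes to compare it with are the following.

- $FIN\cup\{N\}$, the finite languages together with the set of all natural numbers.
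- $REG$, $CFL$ and $CSL$, the regular, context-free and context-sensitive languages.
- $REC$ and $\mathcal E$, the recursive and the r.e. languages.

By Gold's theorem [7], none of these is identifiable. A cofinite language is given by a finite list of exceptions, so one might expect $COFIN$ to lie well below $REG$, and the difficulty to increase along the Chomsky hierarchy. We prove instead that, under weak reduction,

$$FIN\;<\;FIN\cup\{N\}\;<\;COFIN\;\equiv\;REG\;\equiv\;CFL\;\equiv\;CSL\;<\;REC\;<\;\mathcal E .$$

Here is the idea behind the collapse. The operator $\Theta$ must enumerate almost every number, so it can convey information only by omitting finitely many. It uses some of the omissions to state a guess about its input. If the guess is refuted at stage $r$, it states corrections by omitting fresh numbers that depend on $r$. To read the corrections, one needs a bound on $r$, and finitely many old omissions seem unable to convey an unbounded number.

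We let the grammar supply the bound. One of the old omissions is reserved for the grammar $g$. At stage $r$, the operator releases this number only if $g$ has not yet enumerated it. If $g$ is a correct grammar for the output, the time that $g$ takes to enumerate the number therefore exceeds $r$.

To show that some such use of the grammar is unavoidable, we consider *black-box* reductions, which see only an enumeration of the output language. When the target class is identifiable, these are as powerful as weak reductions. In general they are much weaker: even $FIN\cup\{N\}$ has no black-box reduction to $COFIN$. For effectively ranked families closed under finite variants, we show that black-box reducibility is governed by a single invariant, the rank of inclusion modulo finite sets.

The later structure theory of intrinsic complexity, by Jain and Sharma [12] and by Jain, Kinber and Wiehagen [10], concerns identifiable classes. Jain and Kinber [9] treat partial learning, a different criterion under which $\mathcal E$ is learnable. To our knowledge, the hardness theorem of [11] has remained the best lower bound for $COFIN$. Charikar, Pabbaraju and Tewari [3] grade unidentifiable classes in another way, by the number of simultaneous guesses they require.

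The closest relative of our collapse is a theorem of Endrullis, Grabmayer and Hendriks [4]: a single, possibly noncomputable, bijection makes all members of a given countable class regular. A bijection cannot, however, make a coinfinite language cofinite. The observation that a program can reveal more than its behavior goes back to Friedberg [6], and is studied systematically by Hoyrup and Rojas [8].

Section 2 fixes notation, and Section 3 defines the reductions. The results are proved in Section 4.

## 2 Notation and Preliminaries

Our notation follows [11]. The set of natural numbers is $N$, and $\langle\cdot,\cdot\rangle$ is a recursive pairing bijection. The r.e. language with *grammar* $g$ in a fixed acceptable numbering is $W_g$. The finite part of it enumerated in $s$ steps is $W_{g,s}$. All classes are subclasses of $\mathcal E$. Two sets are *finite variants* if their symmetric difference is finite.

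An *indexed family* is a class $\{L_0,L_1,\ldots\}$ for which "$x\in L_i$" is decidable from $x$ and $i$. We identify strings over a fixed alphabet with numbers by a recursive bijection. Then $REG$, $CFL$ and $CSL$ are indexed families containing $COFIN$.

The letters $\sigma,\tau,\rho$ denote finite sequences over $N\cup\{\#\}$. We write $\diamond$ for concatenation and $\subseteq$ for the initial segment relation. The *content* of a sequence is the set of numbers in it, and a sequence is *within* $L$ if its content is a subset of $L$. A *text* for $L$ is an infinite sequence $T$ with content $L$. Its first $s$ entries form $T[s]$.

An infinite sequence of grammars is *admissible* for $T$ if it converges to a grammar for $\mathrm{content}(T)$. A class is *identifiable* if some machine outputs an admissible sequence on every text for every member of the class.

Besides the s-m-n theorem, we use two standard facts.

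- By the recursion theorem and its operator form [2], an effective construction of a set, or of a sequence of sets, may use grammars for the sets it is enumerating.
- If $\chi$ is partial recursive in the halting problem, there is a total recursive function $(n,g)\mapsto\chi_n(g)$ that converges to $\chi(g)$ whenever the latter is defined (the limit lemma; see [14]).

## 3 Weak and Black-Box Reductions

An *operator* $\Theta$ is a computable map on finite sequences that preserves $\subseteq$ and whose output length is unbounded along every infinite sequence. It therefore also acts on infinite sequences. We abbreviate
$$\theta(\sigma)=\mathrm{content}(\Theta(\sigma)),\qquad \theta(T)=\mathrm{content}(\Theta(T)).$$

**Definition 1** [11] $\mathcal L\le_{\rm weak}\mathcal L'$ if there are operators $\Theta$ and $\Psi$ such that, for every text $T$ for a member of $\mathcal L$,

(a) $\theta(T)\in\mathcal L'$, and

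(b) $\Psi$ maps every sequence admissible for $\Theta(T)$ to a sequence admissible for $T$.

This relation is reflexive and transitive. We use $\equiv_{\rm weak}$ and $<_{\rm weak}$ in the usual way.

In a black-box reduction, $\Psi$ is replaced by a device that never sees a grammar. A *decoder* is an operator whose output may also contain the symbol *reset*. It *yields* $L$ on a text if it writes finitely many resets, and the numbers written after the last reset form $L$. If there is no reset, all numbers written count.

**Definition 2** $\mathcal L\le_{\rm bb}\mathcal L'$ if there are an operator $\Theta$ and a decoder $\Delta$ such that, for every text $T$ for a language $L\in\mathcal L$, we have $\theta(T)\in\mathcal L'$ and $\Delta$ yields $L$ on every text for $\theta(T)$.

The two notions agree on identifiable targets.

**Proposition 1** *If $\mathcal L\le_{\rm bb}\mathcal L'$, then $\mathcal L\le_{\rm weak}\mathcal L'$. The converse holds if $\mathcal L'$ is identifiable.*

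PROOF. Let $T_g$ be a text for $W_g$, computable uniformly in $g$. Let $f(g,k)$ be a grammar for the set of numbers that $\Delta$ writes on $T_g$ after $k$ resets have occurred. On input $g_0,g_1,\ldots$, let the $n$th output of $\Psi$ be $f(g_n,k)$, where $k$ is the number of resets in $\Delta(T_{g_n}[n])$. This gives a weak reduction.

For the converse, $\Delta$ runs a learner for $\mathcal L'$ on its text and passes the conjectures through $\Psi$. It enumerates $W_e$ for the current output $e$ of $\Psi$, and resets and starts again whenever $e$ changes. ∎

Our negative results use an analogue of the locking sequences of Blum and Blum [1]. Given $\Theta$, say that a sequence $\sigma$ within $L$ *locks $L$ onto $A$* if every $\tau\supseteq\sigma$ within $L$ extends to a text $T$ for $L$ with $\theta(T)=A$. In that case every such $\tau$ satisfies $\theta(\tau)\subseteq A$ and also locks $L$ onto $A$.

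**Lemma 1** *Suppose $\theta(T)\in\mathcal L'$ for every text $T$ for $L$. Then every sequence $\sigma_0$ within $L$ has an extension that locks $L$ onto a member of $\mathcal L'$.*

PROOF. Suppose not, and list $\mathcal L'$ as $A_0,A_1,\ldots$. Given $\sigma_i$, choose $\tau\supseteq\sigma_i$ within $L$ that extends to no text $T$ for $L$ with $\theta(T)=A_i$. Let $\sigma_{i+1}$ be $\tau$ followed by the $i$th entry of a fixed text for $L$. Then $T=\bigcup_i\sigma_i$ is a text for $L$ with $\theta(T)\notin\mathcal L'$, a contradiction. ∎

## 4 Results

Section 4.1 proves the collapse, and Section 4.2 shows where it stops. Sections 4.3 and 4.4 treat black-box reductions.

### 4.1 *COFIN* Is Complete for Indexed Families

**Theorem 1** *If $\mathcal L$ is contained in an indexed family, then $\mathcal L\le_{\rm weak}COFIN$.*

PROOF. Let the family be $L_0,L_1,\ldots$. By adding languages to it, we may assume that $L_{2x}=N-\{x\}$ for all $x$. Let $T$ be a text for $L=L_j$, and put $C_s=\mathrm{content}(T[s])$.

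*Claims.* A *claim* is a pair $c=(i,t)$ with $i\le 2t$. Its *scope* is $\{x\ge t\mid x\notin L_i\}$. Informally, it asserts that its scope is disjoint from $L$. Each number lies in the scope of only finitely many claims, and a list of them can be computed.

If $x\notin C_x$, we *assign* $x$ to the least $i$ such that $C_x\subseteq L_i$ and $x\notin L_i$. Such an $i\le 2x$ exists. Note that every $x\notin L$ is assigned to some $i\le j$.

The claim $(i,t)$ is *made* if $t$ is the least number assigned to $i$. The numbers assigned to $i$ are then said to be assigned to this claim; they all lie in its scope. Nothing is assigned to a claim that is not made.

A made claim $(i,t)$ is *refuted at stage $r$* if $r$ is least with $C_r\not\subseteq L_i$. In that case all numbers assigned to it are less than $r$. It is *settled* if it is refuted and all numbers assigned to it belong to $L$.

*The operator $\Theta$.* Each claim $c=(i,t)$ has the following formal tokens:
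$$\mathrm{ref}(c),\qquad \mathrm{set}(c),\qquad \mathrm{key}(c,g)\ \ (g\le t),\qquad \mathrm{debt}(c,r,x)\ \ (t\le x<r).$$
Identify the set of all tokens with $N$ by a recursive bijection. Let $A$ consist of all tokens except the following *holes*.

- **(H1)** If $c$ is made and never refuted, then $\mathrm{ref}(c)$, $\mathrm{set}(c)$ and all keys of $c$ are holes.
- **(H2)** If $c$ is refuted at stage $r$ and is not settled, then these are holes:
  - $\mathrm{set}(c)$;
  - $\mathrm{debt}(c,r,x)$ for each $x\notin L$ assigned to $c$;
  - each token $\mathrm{key}(c,g)$ that belongs to $W_{g,r}$.

The set $A$ can be enumerated uniformly from $T$, as follows. Whether $c=(i,t)$ is made can be decided from $T[t]$. If it is not made, enumerate all its tokens. If it is made, use these rules.

- Enumerate $\mathrm{debt}(c,r,x)$ if $c$ is not refuted at exactly stage $r$, or if $x$ is not assigned to $c$, or when $x$ appears in $T$.
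- When $c$ is refuted, say at stage $r$, enumerate $\mathrm{ref}(c)$ and every $\mathrm{key}(c,g)\notin W_{g,r}$.
- When $c$ is found to be settled, enumerate all its tokens.

So there is an operator $\Theta$ with $\theta(T)=A$.

*The set $A$ is cofinite.* A claim has finitely many holes, and it has some only if it is made and not settled. Such a claim $(i,t)$ has an assigned number outside $L$. If the claim is refuted, this holds by definition. If it is never refuted, then $L\subseteq L_i$ and $t\notin L_i$. In either case $i\le j$. At most one claim is made for each $i$, so at most $j+1$ claims have holes.

*Recovering $L$.* Suppose $W_g=A$. For each claim $c$ we define an r.e. set $V_c$ with the following property.

> $(*)$ $V_c$ contains every member of $L$ in the scope of $c$, and contains no number outside $L$ that is assigned to $c$.

Every $x\notin L$ is assigned to a claim whose scope contains it. So $(*)$ implies
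$$L=\{x\mid x\in V_c\text{ for every claim }c\text{ whose scope contains }x\}.\tag{1}$$

For $c=(i,t)$ and $u\in N$, put
$$V(c,u)=\{x\ge t\mid \mathrm{debt}(c,r,x)\in W_g\text{ for all }r\text{ with }x<r\le u\}.$$
A token $\mathrm{debt}(c,r,x)$ can be a hole only if $x\notin L$. Hence $V(c,u)$ always satisfies the first half of $(*)$. By (H2), it satisfies the second half if $c$ is refuted at a stage $r\le u$.

*Case 1: $t\ge g$.* Wait for the least $u$ with $\mathrm{key}(c,g)\in W_{g,u}$, and then enumerate $V(c,u)$ into $V_c$. If there is no such $u$, then $V_c=\emptyset$.

Suppose there is no such $u$. Then the key is a hole. It is not a hole by (H2), since that would put it in $W_{g,r}$. So (H1) applies and $L\subseteq L_i$. The scope of $c$ is then disjoint from $L$, and $(*)$ holds.

Suppose $u$ exists, so that the key is not a hole. If no number outside $L$ is assigned to $c$, then $(*)$ holds. Otherwise $c$ is made and not settled. By (H1), it is refuted at some stage $r$. By (H2), $\mathrm{key}(c,g)\notin W_{g,r}$. Thus $r<u$, and again $(*)$ holds.

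*Case 2: $t<g$.* There are finitely many such claims. For each of them we find a grammar for $V_c$ using an oracle for the halting problem, which decides membership in $W_g$.

- If $\mathrm{ref}(c)\notin W_g$, then (H1) applies. Let $V_c=\emptyset$.
- If $\mathrm{set}(c)\in W_g$, then $c$ is settled or is not made. Let $V_c=N$.
- Otherwise (H2) applies. Search for $r,x$ with $\mathrm{debt}(c,r,x)\notin W_g$. The search succeeds, and $r$ is the stage at which $c$ is refuted. Let $V_c=V(c,r)$.

In all three situations $(*)$ holds.

*The operator $\Psi$.* The sets of Case 1 are r.e. uniformly in $g$ and $c$. So (1) gives a grammar for $L$ effectively from $g$ and the finitely many grammars of Case 2. We obtain a function $\chi$, partial recursive in the halting problem and independent of $T$, such that $W_{\chi(g)}=L$ whenever $W_g=\theta(T)$.

Let $\Psi$ map $g_0,g_1,\ldots$ to $\chi_0(g_0),\chi_1(g_1),\ldots$. If the first sequence converges to a grammar $g$ for $A$, the second converges to $\chi(g)$. ∎

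**Corollary 1** *Suppose $\mathcal L$ is contained in an indexed family and contains all cofinite subsets of some infinite language. Then $\mathcal L\equiv_{\rm weak}COFIN$. In particular,*
$$COFIN\equiv_{\rm weak}REG\equiv_{\rm weak}CFL\equiv_{\rm weak}CSL .$$

PROOF. Theorem 1 gives one direction. For the other, let $b$ be a recursive bijection from $N$ onto the infinite language. Let $\Theta$ apply $b$ to each number in the text. Let $\Psi$ replace each $g$ by a grammar for $b^{-1}(W_g)$, obtained effectively from $g$. ∎

Thus an indexed family closed under finite variants is either $FIN$ itself or as hard as every indexed family. Theorem 1 does not extend to the strong reduction of [11], by Theorem 14 of that paper.

### 4.2 Classes Below and Above *COFIN*

We begin with a condition that separates $COFIN$ from $FIN\cup\{N\}$.

**Proposition 2** *If $COFIN\le_{\rm weak}\mathcal L'$, then $\mathcal L'$ contains an infinite strictly decreasing chain.*

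PROOF. By Lemma 1, some $\sigma_0$ locks $B_0=N$ onto some $A_0\in\mathcal L'$. Suppose $\sigma_n$ locks a cofinite set $B_n$ onto $A_n$. Obtain $B_{n+1}$ from $B_n$ by removing one element that does not occur in $\sigma_n$. Extend $\sigma_n$ to a sequence $\sigma_{n+1}$ that locks $B_{n+1}$ onto some $A_{n+1}\in\mathcal L'$.

Then $A_{n+1}\subseteq A_n$. Equality is impossible, since $\Psi$ would have to turn one sequence of grammars into a sequence converging to a grammar for both $B_n$ and $B_{n+1}$. ∎

The next two theorems share a subroutine. Suppose $\Theta$ and $\Psi$ witness $\mathcal L\le_{\rm weak}\mathcal L'$, where $FIN\subseteq\mathcal L$. Let $\psi_t(g)$ be the $t$th entry of $\Psi(g,g,\ldots)$, reading $\#$ as $0$. If $T$ is a text for $L\in\mathcal L$ and $W_g=\theta(T)$, then $\psi_t(g)$ converges to a grammar for $L$.

Consider a construction that enumerates $W_g$. To *probe $(\tau,x,k)$ with $g$* is to suspend all other activity and do the following for $t=k,k+1,\ldots$:

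> Enumerate $\theta(\tau\diamond x\diamond\#^t)$ into $W_g$, and stop if $x\in W_{\psi_t(g),t}$.

**Lemma 2**

(a) *If everything enumerated into $W_g$ before the probe lies in $\theta(\tau)$, then the probe stops.*

(b) *Suppose $W_g=\theta(T)$ for a text $T$ for $L\in\mathcal L$. Then there is a $k_0$ such that $x\in L$ whenever a probe $(\tau,x,k)$ with $g$ stops and $k\ge k_0$.*

PROOF. (a) If the probe never stops, then $W_g=\theta(\tau\diamond x\diamond\#^\infty)$. This text is for a finite language containing $x$. So $\psi_t(g)$ converges to a grammar that enumerates $x$, and the probe stops after all.

(b) Choose $k_0$ so that $\psi_t(g)$ is a grammar for $L$ for all $t\ge k_0$. ∎

**Theorem 2** *$REC$ is not weakly reducible to any indexed family.*

PROOF. Suppose $\Theta$ and $\Psi$ reduce $REC$ to the indexed family $R_0,R_1,\ldots$. Using the operator recursion theorem, we enumerate sets $W_{g_0},W_{g_1},\ldots$ and build a text $T=\bigcup_s\sigma_s$, starting with $\sigma_0$ empty. Let $Z_i$ denote the finite set enumerated so far into $W_{g_i}$.

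> *Stage $s=\langle i,k\rangle$.* If $Z_i\not\subseteq\theta(\sigma_s)$, let $\sigma_{s+1}=\sigma_s\diamond\#$.
>
> Otherwise, probe $(\sigma_s,s,s)$ with $g_i$. By Lemma 2(a) the probe stops, and now $Z_i=\theta(\tau)$ for some $\tau=\sigma_s\diamond s\diamond\#^t$. If $Z_i\not\subseteq R_i$, let $\sigma_{s+1}=\tau$. If $Z_i\subseteq R_i$, let $\sigma_{s+1}=\sigma_s\diamond\#$.

Membership of $s$ in $L=\mathrm{content}(T)$ is decided at stage $s$, so $L$ is recursive. Hence $\theta(T)=R_i$ for some $i$.

No probe with $g_i$ ends with $Z_i\not\subseteq R_i$, because we would then have $Z_i\subseteq\theta(T)=R_i$. It follows that $Z_i\subseteq\theta(T)$ at all times, and that $s\notin L$ whenever $g_i$ probes at stage $s$.

Since $Z_i$ is finite, it is eventually contained in $\theta(\sigma_s)$ again after each probe. So $g_i$ probes infinitely often, and $W_{g_i}=\theta(T)$. By Lemma 2(b), all sufficiently late stages at which $g_i$ probes belong to $L$. This is a contradiction. ∎

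Among identifiable classes, reductions can disregard the computational complexity of the individual languages. For example, Wiehagen's class contains a finite variant of every r.e. set, yet it reduces to the class of final segments of $N$ [11]. This cannot happen once the finite languages are present.

**Theorem 3** *Suppose $FIN\subseteq\mathcal L$ and $\mathcal L\le_{\rm weak}\mathcal L'$. Then every $L\in\mathcal L$ is Turing reducible to a member of $\mathcal L'$.*

PROOF. Let $\sigma$ lock $L$ onto $A=W_a\in\mathcal L'$. Define uniformly r.e. sets
$$Q_x=\bigcup\{\theta(\tau)\mid \tau\supseteq\sigma\text{ is within }L\cup\{x\}\}.$$
We show that $x\in L$ if and only if $Q_x\subseteq A$. The complement of $L$ is then r.e. in $A$. Since $L$ is r.e., this proves the theorem.

If $x\in L$, then $Q_x\subseteq A$ by locking. Conversely, suppose $Q_x\subseteq A$. By the recursion theorem, enumerate a set $W_g$ in rounds.

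> *Round $k$.* Search for $\tau\supseteq\sigma$ within $L$ such that $\theta(\tau)$ contains $W_{a,k}$ and everything enumerated so far. Then probe $(\tau,x,k)$ with $g$.

Everything enumerated lies in $Q_x\subseteq A$, so each search succeeds by locking. Each probe stops by Lemma 2(a). Hence $W_g=A$, and Lemma 2(b) gives $x\in L$. ∎

For an r.e. Turing degree $\mathbf a$, let $\mathcal E_{\mathbf a}$ be the class of r.e. languages of degree at most $\mathbf a$. Thus $\mathcal E_{\mathbf 0}=REC$ and $\mathcal E_{\mathbf 0'}=\mathcal E$.

**Corollary 2**

(a) *For r.e. $L$, we have $FIN\cup\{L\}\le_{\rm weak}COFIN$ if and only if $L$ is recursive.*

(b) *$\mathcal E_{\mathbf a}\le_{\rm weak}\mathcal E_{\mathbf b}$ if and only if $\mathbf a\le\mathbf b$.*

(c) $FIN<_{\rm weak}FIN\cup\{N\}<_{\rm weak}COFIN<_{\rm weak}REC<_{\rm weak}\mathcal E$.

PROOF. Every reduction asserted is an inclusion or an instance of Theorem 1. The converses in (a) and (b) follow from Theorem 3.

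In (c), the first step is strict because $FIN$ is identifiable, $FIN\cup\{N\}$ is not [7], and identifiability passes down reductions [11]. The other steps are strict by Proposition 2, Theorem 2 and part (b), respectively. ∎

### 4.3 An Invariant of Black-Box Reduction

Write $B\prec A$ if $B-A$ is finite and $A-B$ is infinite. For $L\in\mathcal L$, let $\mathrm{rk}_{\mathcal L}(L)=\infty$ if $L$ begins an infinite $\prec$-descending chain in $\mathcal L$. Otherwise define the ordinal
$$\mathrm{rk}_{\mathcal L}(L)=\sup\{\mathrm{rk}_{\mathcal L}(B)+1\mid B\in\mathcal L,\ B\prec L\}.$$
Finite variants have the same rank. Let $\mathrm{rk}(\mathcal L)$ be the supremum of the ranks of the members of $\mathcal L$, where $\infty$ exceeds every ordinal. For example, $COFIN$, $FIN\cup COFIN$ and $REG$ have ranks $0$, $1$ and $\infty$.

**Lemma 3** *Let $\Theta$ and $\Delta$ witness $\mathcal L\le_{\rm bb}\mathcal L'$, and let $\sigma$ lock $L\in\mathcal L$ onto $A$. Suppose $B\prec L$ and all finite variants of $B$ are in $\mathcal L$. Then some sequence locks a finite variant of $B$ onto a set $A'\in\mathcal L'$ with $A'\prec A$.*

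PROOF. There is a sequence $\rho$ within $A$ such that no extension of $\rho$ within $A$ causes a further reset. Otherwise we could build a text for $A$ on which $\Delta$ resets infinitely often. Extending $\sigma$ within $L$, we may assume $\mathrm{content}(\rho)\subseteq\theta(\sigma)$.

For $X\subseteq A$, let $\Gamma(X)$ be the set of numbers that $\Delta$ writes after its last reset on some sequence $\rho'\supseteq\rho$ within $X$. The map $\Gamma$ is monotone, and each element of $\Gamma(X)$ lies in $\Gamma(F)$ for a finite $F\subseteq X$.

Let $T\supseteq\sigma$ be a text for a member of $\mathcal L$ contained in $L$. Then $\mathrm{content}(\rho)\subseteq\theta(T)\subseteq A$. Every $\rho'\supseteq\rho$ within $\theta(T)$ therefore extends to a text for $\theta(T)$, and no further reset occurs on that text. Hence
$$\Gamma(\theta(T))=\mathrm{content}(T).\tag{2}$$

Let $B'=(B\cap L)\cup\mathrm{content}(\sigma)$, a finite variant of $B$. By Lemma 1, some $\sigma'\supseteq\sigma$ locks $B'$ onto some $A'\in\mathcal L'$, and $A'\subseteq A$. Suppose, for a contradiction, that $H=A-A'$ is finite.

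Fix a text $T\supseteq\sigma'$ for $B'$ with $\theta(T)=A'$. For $y\in L-B'$ and $m\ge|\sigma'|$, let $T_{y,m}$ be $T$ with $y$ inserted after the first $m$ entries. For each $y$, choose $H_y\subseteq H$ such that $\theta(T_{y,m})\cap H=H_y$ for infinitely many $m$. Since $L-B'$ is infinite, there are $y\ne z$ with $H_y=H_z$.

By (2), $y\in\Gamma(F)$ for some finite $F\subseteq A'\cup H_y$. Choose $m$ so that $F\cap A'\subseteq\theta(T[m])$ and $\theta(T_{z,m})\cap H=H_z$. Then $F\subseteq\theta(T_{z,m})$. By (2), $y\in B'\cup\{z\}$, a contradiction. ∎

Taking $L=N$ and $B=\emptyset$, we see that Theorem 1 needs access to the grammar.

**Corollary 3** $FIN\cup\{N\}\not\le_{\rm bb}COFIN$.

**Theorem 4** *If $\mathcal L$ is closed under finite variants and $\mathcal L\le_{\rm bb}\mathcal L'$, then $\mathrm{rk}(\mathcal L)\le\mathrm{rk}(\mathcal L')$.*

PROOF. By Lemma 1, it suffices to show that $\mathrm{rk}_{\mathcal L}(L)\le\mathrm{rk}_{\mathcal L'}(A)$ whenever some sequence locks $L$ onto $A$.

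If $L$ has rank $\infty$, repeated use of Lemma 3 gives an infinite descending chain below $A$. Otherwise use induction on the rank of $L$. For each $B\prec L$ in $\mathcal L$, Lemma 3 and the induction hypothesis give $A'\prec A$ with $\mathrm{rk}_{\mathcal L'}(A')\ge\mathrm{rk}_{\mathcal L}(B)$. The inequality follows. ∎

### 4.4 Classification under Black-Box Reduction

We now prove the converse of Theorem 4 for families whose rank is given effectively. Fix a recursive well-ordering of $N$, and identify its elements with the corresponding ordinals.

**Definition 3** An indexed family $\mathcal L$ is *effectively ranked* if it contains $\emptyset$ and $N$, is closed under finite variants, and satisfies one of the following.

(a) It contains a uniformly recursive chain $B_0\succ B_1\succ\cdots$.

(b) For some uniformly recursive indexing $L_0,L_1,\ldots$ of $\mathcal L$, the rank of $L_i$ lies in the fixed well-ordering and is computable from $i$. Moreover, from $i$ and $\xi<\mathrm{rk}_{\mathcal L}(L_i)$ one can compute $j$ with $L_j\subseteq L_i$ and $\mathrm{rk}_{\mathcal L}(L_j)=\xi$.

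The reduction arranges its hypotheses on a tree, as in tree constructions in recursion theory [14]. Decreasing chains of consistent hypotheses also appear in the generation algorithm of Kleinberg and Mullainathan [13].

A *plan* is a recursive tree of finite sequences of numbers, together with uniformly recursive sets $H_\alpha$ and $A_\alpha$ for its nodes $\alpha$, subject to three conditions.

- **(P1)** Each node $\alpha$ is either a leaf or *inner*, meaning that $\alpha n$ is a node for every $n$. The root $\Lambda$ is inner.
- **(P2)** $H_\Lambda=N$ and $H_{\alpha n}\subseteq H_\alpha$. If $\alpha n$ is a leaf, then $H_{\alpha n}\subseteq\{0,\ldots,n\}$.
- **(P3)** $A_{\alpha n}\subseteq A_\alpha$, and $A_\alpha-A_{\alpha n}$ is infinite. If $\alpha$ is a leaf, then $A_\alpha=\emptyset$.

The *path* of $L$ starts at the root. It moves from $\alpha$ to the first child $\alpha n$ with $L\subseteq H_{\alpha n}$, and stops if there is none. The plan *resolves* $L$ if this path ends at a node $\alpha$ for which $H_\alpha-L$ is finite.

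**Lemma 4** *If a plan resolves every member of $\mathcal L$, and $\mathcal L'$ contains every finite variant of every $A_\alpha$, then $\mathcal L\le_{\rm bb}\mathcal L'$.*

PROOF. *Signals.* Let the weight $w(\alpha)$ be the length of $\alpha$ plus the sum of its entries. Using (P3), effectively divide $N$ into consecutive finite intervals $I_0,I_1,\ldots$ as follows. For each inner $\alpha$ with $w(\alpha)\le v$, the interval $I_v$ is to contain sets
$$\mathrm{link}(\alpha,v),\qquad \mathrm{datum}(\alpha,v),\qquad \mathrm{mark}(\alpha n,v)\ \ (n\le v),$$
called *$\alpha$-signals*. All signals are pairwise disjoint. Each $\alpha$-signal in $I_v$ is a subset of $A_\alpha$, but is not a subset of $A_{\alpha m}$ for any $m\le v$.

*Epochs.* Let $T$ be a text for $L\in\mathcal L$. We maintain a branch of *open* nodes. The root is opened at stage $0$. Stage $s>0$ is as follows.

- If some open node $\beta$ has $\mathrm{content}(T[s])\not\subseteq H_\beta$, take the shortest such node $\beta=\gamma n$. Close it and its open descendants, and open $\gamma(n+1)$.
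- Otherwise, let $\gamma$ be the longest open node. Open $\gamma0$ if $\gamma$ is inner, and do nothing if it is a leaf.

A node $\alpha$ is opened at most once, say at stage $t(\alpha)$, and induction gives $t(\alpha)\ge w(\alpha)$. Its *epoch* $E(\alpha)$ is the interval of stages at whose end it is open. For an opened inner node $\alpha$, the epochs of its opened children partition $E(\alpha)-\{t(\alpha)\}$. The nodes that are opened and never closed are exactly those on the path of $L$.

*The operator $\Theta$.* To *send* a signal is to enumerate its elements. When a child $\gamma n$ is opened at stage $u$, the node $\gamma$ undertakes the following actions.

1. It sends $\mathrm{mark}(\gamma n,u)$.
2. It sends $\mathrm{link}(\gamma,v)$ for $t(\gamma)<v\le u$.
3. For $t(\gamma)\le x\le u$, it sends $\mathrm{datum}(\gamma,x)$ once $x$ has appeared in $T$.
4. Once $\gamma n$ has been closed and all of $H_\gamma\cap E(\gamma n)$ has appeared in $T$, it *erases* $\gamma n$. That is, it enumerates $A_\gamma\cap I_v$ for all $v\in E(\gamma n)$.

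Let $A=\theta(T)$ be the set so enumerated. Everything contributed by $\gamma$ lies in $A_\gamma$, and in intervals $I_v$ with $v\in E(\gamma)$.

Let the path of $L$ end at $\alpha$. Only $\alpha$ and its descendants contribute to $I_v$ for $v>t(\alpha)$, so $A-A_\alpha$ is finite. If $\alpha$ is a leaf, then $A_\alpha=\emptyset$. If $\alpha$ is inner, all its children are opened and closed. Since $H_\alpha-L$ is finite, all but finitely many of them are erased. In both cases $A$ is a finite variant of $A_\alpha$, so $A\in\mathcal L'$.

*The decoder.* A *certificate* for $x$ consists of an inner node $\alpha$ with $x\in H_\alpha$, having initial segments $\Lambda=\alpha_0,\ldots,\alpha_d=\alpha$, and numbers
$$0=t_0<\cdots<t_d\le t_{d+1}=x,\qquad w(\alpha_i)\le t_i\ \ (i\le d),$$
such that $A$ contains

- $\mathrm{mark}(\alpha_i,t_i)$ for $1\le i\le d$;
- $\mathrm{link}(\alpha_i,v)$ for $i\le d$ and $t_i<v\le t_{i+1}$;
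- $\mathrm{datum}(\alpha,x)$.

Given any text for $A$, the decoder writes each number for which it finds a certificate. It never resets. It remains to show that exactly the members of $L$ have certificates.

Let $x\in L$, and let $\alpha$ be the last node on the path of $L$ with $t(\alpha)\le x$. Then $x\in H_\alpha$. A leaf $\gamma n$ is opened after stage $n$, so (P2) shows that $\alpha$ is inner. Some child of $\alpha$ is opened after stage $x$: either the path continues, or all children of $\alpha$ are opened. Hence the numbers $t_i=t(\alpha_i)$ give a certificate.

Now suppose that some $x\notin L$ has a certificate. We prove the following by induction on $i\le d$.

> $(J_i)$ The node $\alpha_i$ is opened at stage $t_i$, we have $x\in E(\alpha_i)$, and none of $\alpha_0,\ldots,\alpha_i$ is ever erased.

This is clear for $i=0$. Assume $(J_i)$ and $x>t_i$. Then $x\in E(\beta)$ for a child $\beta=\alpha_i m$. Put $u=t(\beta)$. The node $\beta$ is never erased, since $x\in H_{\alpha_i}-L$.

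For $v\in E(\beta)$, the only contributors to $I_v$ are $\alpha_0,\ldots,\alpha_i$, the node $\beta$, and the descendants of $\beta$. The nodes $\alpha_0,\ldots,\alpha_i$ contribute only signals that they send. The others contribute only elements of $A_\beta$, and for $v=u$ they contribute at most $\mathrm{datum}(\beta,u)$. Since $m\le u\le v$, every $\alpha_i$-signal in $I_v$ has an element outside $A_\beta$. As signals are disjoint, we conclude:

(i) For $v\in E(\beta)$, an $\alpha_i$-signal in $I_v$ is contained in $A$ only if it is sent.

(ii) $A$ contains no signal $\mathrm{link}(\alpha_j,u)$ with $j>i$.

Let $i<d$, so that $x>t_i$ does hold. If $t_{i+1}<u$, then $t_j<u\le t_{j+1}$ for some $j$ with $i<j\le d$, and the certificate contradicts (ii). So $u\le t_{i+1}\le x$, and therefore $t_{i+1}\in E(\beta)$. By (i), $\mathrm{mark}(\alpha_{i+1},t_{i+1})$ is sent. Thus $\alpha_{i+1}$ is opened at stage $t_{i+1}$, which forces $\alpha_{i+1}=\beta$. This proves $(J_{i+1})$.

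Finally, consider $(J_d)$. If $x>t_d$, then (i) shows that $\mathrm{datum}(\alpha,x)$ is sent. If $x=t_d$, the nodes whose epochs contain $x$ are exactly $\alpha_0,\ldots,\alpha_d$. None of them is erased, so $I_x$ receives only signals that are sent, and the same conclusion holds. In either case $x$ appears in $T$, a contradiction. ∎

**Theorem 5** *For effectively ranked families $\mathcal L$ and $\mathcal L'$,*
$$\mathcal L\le_{\rm bb}\mathcal L'\iff\mathrm{rk}(\mathcal L)\le\mathrm{rk}(\mathcal L').$$

PROOF. Theorem 4 gives one direction. For the other, we build a plan and apply Lemma 4. Let $L_0,L_1,\ldots$ be the indexing of $\mathcal L$.

*Case 1: $\mathcal L$ satisfies Definition 3(b).* Each inner node $\alpha$ receives an ordinal $r(\alpha)>0$, starting with $r(\Lambda)=\mathrm{rk}_{\mathcal L}(N)=\mathrm{rk}(\mathcal L)$. If $0<\mathrm{rk}_{\mathcal L}(L_j)<r(\alpha)$, the child $\alpha(2j)$ is inner, with
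$$r(\alpha(2j))=\mathrm{rk}_{\mathcal L}(L_j),\qquad H_{\alpha(2j)}=H_\alpha\cap L_j .$$
Every other child $\alpha n$ is a leaf, with $H_{\alpha n}=H_\alpha\cap\{0,\ldots,n\}$.

The path of $L=L_k$ is finite, because $r$ decreases along it. If it ends at a leaf, $L$ is resolved. Suppose it ends at an inner node $\alpha$. Then $L$ is infinite, since otherwise the set $H_{\alpha n}$ of some leaf would contain it. So $L$ has positive rank. The set $H_\alpha$ is contained in a member of $\mathcal L$ of rank $r(\alpha)$. If $H_\alpha-L$ were infinite, we would have $\mathrm{rk}_{\mathcal L}(L)<r(\alpha)$, hence $L\subseteq H_{\alpha(2k)}$, and the path would continue. So $L$ is resolved.

*Case 2: $\mathcal L$ satisfies Definition 3(a).* Then $\mathcal L'$ has rank $\infty$, so it also satisfies (a). Let $\alpha$ be an inner node of length $d$. If $x\notin H_\alpha$, the children $\alpha(2x)$ and $\alpha(2x+1)$ are leaves, and their sets $H$ are empty. If $x\in H_\alpha$, they are inner, with
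$$H_{\alpha(2x)}=(H_\alpha-\{x\})\cap L_d,\qquad H_{\alpha(2x+1)}=H_\alpha-\{x\}.$$

The path of $\emptyset$ ends at the leaf $00$. The path of a nonempty $L=L_k$ visits only inner nodes, and it stops at $\alpha$ exactly when $H_\alpha=L$. If it leaves a node of length $k$, it moves to an even child $\beta$, and then $H_\beta=L$. So $L$ is resolved.

*The sets $A_\alpha$.* Leaves receive $\emptyset$. If $\mathcal L'$ satisfies (a), with chain $B_0\succ B_1\succ\cdots$, an inner node of length $d$ receives $B_0\cap\cdots\cap B_d$. This is a finite variant of $B_d$.

Otherwise $\mathcal L'$ satisfies (b), and we are in Case 1. Put $A_\Lambda=N$, whose rank in $\mathcal L'$ is at least $r(\Lambda)$. For each inner node $\alpha n$, compute a member $A_{\alpha n}\subseteq A_\alpha$ of $\mathcal L'$ with rank $r(\alpha n)$. A subset of smaller rank omits infinitely many elements, and a set of positive rank is infinite. So (P3) holds in either case. ∎

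**Corollary 4** *$REG$, $CFL$ and $CSL$ are black-box reducible to one another. For every recursive ordinal, the weak degree of $COFIN$ contains a chain of that length which is strictly increasing under $\le_{\rm bb}$.*

PROOF. The three classes satisfy Definition 3(a): take $B_d$ to be the set of strings whose length is divisible by $2^d$.

For the second statement, choose the fixed well-ordering long enough. For $\eta$ in it, put $P_\eta=\{\langle b,x\rangle\mid b\text{ precedes }\eta,\ x\in N\}$. For $\xi\ge1$ in it, let $\mathcal P_\xi$ consist of the finite variants of $N$ and of the sets $P_\eta$ with $\eta<\xi$.

In $\mathcal P_\xi$, the set $P_\eta$ has rank $\eta$, and $N$ has rank $\xi$. Intersecting a member with $P_\eta$ supplies the subsets required in Definition 3(b). By Theorem 5, the families $\mathcal P_\xi$ increase strictly with $\xi$ under $\le_{\rm bb}$. By Corollary 1, each is weakly equivalent to $COFIN$. ∎

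## 5 Conclusion

The class $COFIN$, previously known to be hard for the identifiable classes, is complete for all indexed families under weak reduction. Intrinsic complexity therefore does not distinguish the cofinite languages from the context-sensitive ones, although it places the recursive and the r.e. languages strictly higher. The equivalence of the regular and context-sensitive languages survives when grammars are treated as black boxes. The collapse to $COFIN$ does not, and it conceals a hierarchy that runs through the recursive ordinals.

Theorem 1 gives a sufficient condition for reducibility to $COFIN$, and Theorems 2 and 3 give obstructions. We do not have a characterization of all classes that are weakly reducible to $COFIN$.
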